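# Robust Output Regulation: An Error Bound of Optimal Worst-Case Order and Event-Triggered Implementation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study practical output regulation of a plant with constant, element-wise uncertain matrices and a bounded nonlinearity. Sarafraz, Proskurnikov, Tavazoei and Mohajerin Esfahani certify a proportional-integral controller by a matrix inequality and obtain an error proportional to $\sqrt\kappa$, where $\kappa$ is the condition number of the Lyapunov matrix. Under the same hypotheses, we replace $\sqrt\kappa$ by a factor that is never larger and is at most $2\min\{n,\sqrt{n\ln(1+\kappa/n)}\}$, where $n$ is the closed-loop order. For all $n$ and $\kappa$ above absolute constants, this order is optimal in the worst case. The lower bound holds against every well-posed deterministic causal output controller, even a nonlinear one that knows the plant. We also extend the upper bound to event-triggered control with small enough sampling gaps and relative threshold.

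## 1. Introduction

An unknown nonlinearity generally prevents a regulator from bringing the output exactly to its target, so a design should come with a bound on the remaining error. For plants with element-wise uncertainty, Sarafraz et al. [1, Theorem 3.3] obtain a controller and such a bound from one optimization program, based on the matrix cube relaxation [2]. Apart from the norm of the output matrix, their bound is the product of the size $k_b$ of the nonlinearity, a gain $\gamma$ that the program minimizes, and $\sqrt\kappa$. The program does not control the condition number $\kappa$, which can be very large when the loop has several time scales. This leads to the question addressed here:

> *What regulation error does this certificate guarantee, and can any other analysis or controller guarantee a smaller one?*

**Related literature on peak-to-peak gains.** The estimate in [1] is an invariant-ellipsoid bound. Optimized bounds of this kind appear in [3], and their conservatism is discussed in [4]. A second classical estimate bounds the peak-to-peak gain of a strictly proper system of order $n$ by $2n$ times its $H_\infty$ norm [5, 6]. Together these give the factor $\min\{\sqrt\kappa,2n\}$, the best previously available in terms of $n$ and $\kappa$ as far as we know. Homogeneous Lyapunov functions [7] and integral quadratic constraints [8] give numerical refinements for individual systems. In function theory, a sharp comparison between the Wiener and $H^2$ norms of rational functions is proved in [9]. It depends polynomially on the distance of the poles from the unit circle.

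**Related literature on performance limits.** A loop with a large peak gain does not show that its plant is hard to regulate, since another controller may do better. Nonlinear controllers can outperform linear ones for this criterion [10]. Moreover, the perturbation in [1] is a fixed function of the state, which a controller might learn and predict. To handle these issues we use two tools from other areas: concentrated matrix-exponential distributions [11, 12] and the anti-integrable construction of chaotic orbits [13].

**Our contributions.**

(i) **Logarithmic dependence on conditioning.** Under the hypotheses of [1, Theorem 3.3], the factor $\sqrt\kappa$ can be replaced by the function $\Phi(n,\kappa)$ in (1) (Theorem 3.3 and Corollary 3.4). At $\kappa=n^2$, both classical factors have order $n$, whereas $\Phi\le\sqrt{2n\ln(1+n)}$. For square plants, we also drop the assumption that a target equilibrium exists.

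(ii) **A matching limit for causal controllers.** For all sufficiently large $n$ and $\kappa$, we construct a certified single-input single-output plant on which no well-posed deterministic causal output controller improves on our bound by more than an absolute factor (Theorem 4.3).

(iii) **Event-triggered implementation.** Under an explicit small-gain condition, the same function $\Phi$ bounds the error with aperiodic sampling and event-based actuation (Theorem 5.1).

Section 2 states the problem, and Sections 3–5 prove these three results. Section 6 discusses computation and examples.

**Notation.** Norms are Euclidean or spectral, $[M]^\dagger=M+M^\top$, and $e_i$ are the coordinate vectors. For $P\succ0$, put $\operatorname{cond}P=\lambda_{\max}(P)/\lambda_{\min}(P)$. For $\kappa>0$, define

$$
\Phi(n,\kappa)=\min\Big\{2n,\ \inf_{s>0}\sqrt{(n+s\kappa)\ln(1+1/s)}\Big\},\qquad 
\Psi(n,\kappa)=\min\Big\{n,\sqrt{n\ln(1+\kappa/n)}\Big\}. \tag{1}
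$$

Letting $s\to\infty$, or taking $s=n/\kappa$, gives

$$
\Phi\le\sqrt\kappa,\qquad \Phi\le\sqrt{2n\ln(1+\kappa/n)},\qquad \Phi\le2\Psi. \tag{2}
$$

## 2. Problem Statement

We consider the plant

$$
\dot x=A^\star x+B^\star u+k^\star(x),\qquad y=Cx, \tag{3}
$$

with $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$, $y\in\mathbb R^{n_y}$ and $C\ne0$. As in [1], solutions are assumed to exist. A controller achieves *$\varepsilon$-practical regulation* to a target $y^{\rm d}$ if, from every initial state,

$$
\sup_{t\ge0}\|x(t)\|<\infty,\qquad \limsup_{t\to\infty}\|y(t)-y^{\rm d}\|\le\varepsilon. \tag{4}
$$

**Assumption 2.1 (Uncertainty).**

(i) The matrices $A^\star,B^\star$ are constant and satisfy $|A^\star-A|\le A_b=[\bar a_{ij}]$ and $|B^\star-B|\le B_b=[\bar b_{ik}]$ element-wise.

(ii) $\|k^\star(x_1)-k^\star(x_2)\|\le k_b$ for all $x_1,x_2$.

(iii) If $n_u\ne n_y$, some pair $(x^{\rm d},u^{\rm d})$ satisfies $Cx^{\rm d}=y^{\rm d}$ and $A^\star x^{\rm d}+B^\star u^{\rm d}+k^\star(x^{\rm d})=0$.

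In [1], the pair in (iii) is also required when $n_u=n_y$. We set $\rho=k_b/\sqrt2$ if $n_u=n_y$, and $\rho=k_b$ otherwise.

The controller of [1] is

$$
\dot w=B_c(y-y^{\rm d}),\qquad u=C_cw+D_c(y-y^{\rm d}),\qquad w\in\mathbb R^{n_u}. \tag{5}
$$

Put $n=n_x+n_u$, $J=[I_{n_x}\ \ 0]$, $K=[D_cC\ \ C_c]$, $\bar C=\operatorname{diag}(C,I)$, and

$$
\mathcal A^\star=\begin{bmatrix}A^\star+B^\star D_cC&B^\star C_c\\ B_cC&0\end{bmatrix}.
$$

Let $\mathcal A$ be the same matrix formed with $A,B$. For $P\succ0$ and multipliers $\mu_{ij},\mu'_{ik}>0$, write $P_i=PJ^\top e_ie_i^\top JP$ and

$$
\mathcal S=[P\mathcal A]^\dagger+\sum_{\bar a_{ij}>0}\Big(\mu_{ij}J^\top e_je_j^\top J+\frac{\bar a_{ij}^2}{\mu_{ij}}P_i\Big)+\sum_{\bar b_{ik}>0}\Big(\mu'_{ik}K^\top e_ke_k^\top K+\frac{\bar b_{ik}^2}{\mu'_{ik}}P_i\Big).
$$

After a Schur complement, and with entries of zero radius omitted, the program in [1, Theorem 3.3] reads

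$$
\max\ \alpha/\zeta\quad\text{s.t.}\quad \mathcal S+\zeta^{-1}PJ^\top JP+\alpha I\preceq0,\qquad \zeta>0. \tag{6}
$$

Its variables are $\alpha,\zeta,P$, the multipliers and the controller. When $\alpha>0$, that theorem gives (4) with

$$
\varepsilon_{\rm c}=k_b\|\bar C\|\gamma\sqrt\kappa,\qquad \gamma=\sqrt{\zeta/\alpha},\qquad \kappa=\operatorname{cond}P. \tag{7}
$$

**Problem 2.2.** Given a solution of (6) with $\alpha>0$:

(i) **Optimal error:** find the smallest order in $(n,\kappa)$ that can replace $\sqrt\kappa$ in (7).

(ii) **Event-based emulation:** obtain a corresponding bound for a sampled, event-triggered implementation of (5).

## 3. Continuous-Time Control Design

### 3.1. Integral action and the reference point

In a square plant, the integrator absorbs any constant term. We may therefore measure the nonlinearity from the center of its range.

**Lemma 3.1 (Reference point).** *Let Assumption 2.1 hold and let $\mathcal A^\star$ be invertible. There is a point $(x^\circ,w^\circ)$ with $Cx^\circ=y^{\rm d}$ such that, along (3) and (5), the vector $z=(x-x^\circ,w-w^\circ)$ satisfies*

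$$
\dot z=\mathcal A^\star z+J^\top d,\qquad \|d(t)\|\le\rho. \tag{8}
$$

*Proof.* The last block row and the last block column of $\mathcal A^\star$ have rank $n_u$. Hence $B_c$ has rank $n_u$ and $C_c$ is invertible.

Suppose $n_u=n_y$. By Jung's theorem [14], a subset of a Euclidean space with diameter at most $k_b$ lies in a ball of radius $k_b/\sqrt2$. Let $k^\circ$ be the center of such a ball for the range of $k^\star$. With $k^\star$ replaced by $k^\circ$, the closed loop is affine and has an equilibrium $(x^\circ,w^\circ)$. Since $B_c$ is invertible, $Cx^\circ=y^{\rm d}$.

If $n_u\ne n_y$, take $x^\circ=x^{\rm d}$, $w^\circ=C_c^{-1}u^{\rm d}$ and $k^\circ=k^\star(x^{\rm d})$. In both cases (8) holds with $d=k^\star(x)-k^\circ$. ∎

### 3.2. Closed-loop regulation error

The next lemma is the main estimate. Its trace bound is a state-space form of the bound on the Hilbert–Schmidt–Hankel norm [15]. The weighted Cauchy–Schwarz step is the device behind Carlson's inequality and the Brezis–Gallouet inequality [16]. The branch $2n$ is classical [5, 6], and we include its short proof.

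**Lemma 3.2 (Peak-to-peak gain).** *Let $M\in\mathbb R^{n\times n}$. Suppose that matrices $E$, $H$, $R$, $P\succ0$ and scalars $\zeta,a,\nu,p>0$ satisfy $[PM]^\dagger+\zeta^{-1}PEE^\top P+R\preceq0$ and*

$$
R\succeq aH^\top H,\qquad R\succeq\nu P,\qquad P\succeq pH^\top H. \tag{9}
$$

*Then $M$ is Hurwitz. With $\mathcal G=\sqrt{\zeta/a}\;\Phi\big(n,a/(\nu p)\big)$, the solutions of $\dot z=Mz+Ed$ satisfy*

$$
\|Hz(t)\|\le\|He^{Mt}z(0)\|+\mathcal G\sup_{[0,t]}\|d\|.
$$

*For bounded $d$, also $\limsup\|Hz\|\le\mathcal G\limsup\|d\|$.*

*Proof.* Since $R\succ0$, the matrix $M$ is Hurwitz. Fix a unit vector $v$ and put

$$
\xi(t)=e^{M^\top t}H^\top v,\qquad g=E^\top\xi,\qquad W=\xi^\top P^{-1}\xi .
$$

The forced part of $v^\top Hz(t)$ is $\int_0^tg(\tau)^\top d(t-\tau)\,d\tau$. It therefore suffices to prove $\int_0^\infty\|g\|\le\mathcal G$. The last assertion then follows by restarting at a late time.

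Multiplying the matrix inequality by $P^{-1}$ on both sides and using (9) gives

$$
\dot W\le-\zeta^{-1}\|g\|^2-\nu W,\qquad W(0)\le1/p. \tag{10}
$$

We also have $\int_0^\infty\xi\xi^\top dt\preceq a^{-1}\int_0^\infty e^{M^\top t}Re^{Mt}dt\preceq P/a$. Taking the trace against $P^{-1}$ yields

$$
\int_0^\infty W\,dt\le n/a. \tag{11}
$$

For $s>0$, let $\omega(t)=((1+s)e^{\nu t}-1)/\nu$. Then $\omega(0)=s/\nu$ and $\dot\omega=\nu\omega+1$, so (10) gives $\frac d{dt}(\omega W)\le W-\zeta^{-1}\omega\|g\|^2$. Consequently,

$$
\int_0^\infty\omega\|g\|^2dt\le\zeta\Big(\frac na+\frac s{\nu p}\Big),\qquad 
\int_0^\infty\frac{dt}{\omega}=\int_{s/\nu}^\infty\frac{d\omega}{\omega(1+\nu\omega)}=\ln\Big(1+\frac1s\Big).
$$

By the Cauchy–Schwarz inequality,

$$
\Big(\int_0^\infty\|g\|\,dt\Big)^2\le\zeta\Big(\frac na+\frac s{\nu p}\Big)\ln\Big(1+\frac1s\Big). \tag{12}
$$

For the other branch of $\Phi$, note that $[MP^{-1}]^\dagger+\zeta^{-1}EE^\top\preceq0$. Hence $\int_0^\infty e^{Mt}EE^\top e^{M^\top t}dt\preceq\zeta P^{-1}$, and so $\int_0^\infty\|P^{1/2}e^{Mt}E\|_F^2\,dt\le n\zeta$ in the Frobenius norm. Since $\|g(2t)\|\le\|P^{1/2}e^{Mt}E\|_F\sqrt{W(t)}$, inequality (11) gives $\int_0^\infty\|g\|\le2n\sqrt{\zeta/a}$. ∎

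**Theorem 3.3 (Robust regulation).** *Let Assumption 2.1 hold and put $H=CJ$. Suppose that a controller (5), positive multipliers, matrices $R$ and $P\succ0$, and scalars $\zeta,a,\nu,p>0$ satisfy (9) and*

$$
\mathcal S+\zeta^{-1}PJ^\top JP+R\preceq0. \tag{13}
$$

*Then all closed-loop solutions are bounded, and (4) holds with*

$$
\varepsilon=\rho\sqrt{\zeta/a}\;\Phi\big(n,a/(\nu p)\big).
$$

*Proof.* We have $\mathcal A^\star=\mathcal A+J^\top(A^\star-A)J+J^\top(B^\star-B)K$. Young's inequality, applied to each uncertain entry, gives $[P\mathcal A^\star]^\dagger\preceq\mathcal S$. Thus Lemma 3.2 applies with $M=\mathcal A^\star$ and $E=J^\top$. In particular $\mathcal A^\star$ is invertible, so Lemma 3.1 provides (8) with $y-y^{\rm d}=Hz$. The estimate of Lemma 3.2 completes the proof. ∎

**Corollary 3.4 (Improved bound for the original program).** *Under Assumption 2.1, every feasible point of (6) with $\alpha>0$ gives (4) with*

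$$
\varepsilon_\star=\rho\,\|C\|\,\gamma\,\Phi(n,\kappa)\le\varepsilon_{\rm c}, \tag{14}
$$

*where $\gamma$ and $\kappa$ are as in (7).*

*Proof.* Take $R=\alpha I$, $a=\alpha/\|C\|^2$, $\nu=\alpha/\lambda_{\max}(P)$ and $p=\lambda_{\min}(P)/\|C\|^2$. Then $a/(\nu p)=\kappa$. The comparison with $\varepsilon_{\rm c}$ follows from (2). ∎

**Remark 3.5 (Relation to invariant ellipsoids).** Letting $s\to\infty$ in (12) gives the error $\rho\sqrt{\zeta/(\nu p)}$. This is the invariant-ellipsoid bound of [3], with the box treated as in [1], so Theorem 3.3 contains that bound too. The additional information is (11), whose proof uses that the uncertain matrices are constant.

## 4. Limits of Causal Control

A *causal controller* is any deterministic rule $y_{[0,t]}\mapsto u(t)$, as in [1, Problem 2.2]. It may be nonlinear and time-varying, and it may depend on $A^\star$, $B^\star$ and $k^\star$. We call it *admissible* for a plant if, from every initial state, the closed loop has exactly one solution on each interval $[0,T]$, with integrable input, and the plant state is bounded on $[0,\infty)$.

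### 4.1. Two preparatory lemmas

The first lemma provides a nearly deterministic delay built from few exponentials. Damped powers of the Fejér kernel are used for this purpose in [11]; see also [12]. We prove the version needed here.

**Lemma 4.1 (Concentrated delay).** *For each integer $r\ge3$ there is a random variable $\Theta\ge0$ with $\mathbb E|\Theta-1|\le32/r$ whose density on $[0,\infty)$ is a linear combination of the functions $e^{-(\ln r+\mathrm i\pi j)t}$, $|j|\le2r-2$.*

*Proof.* Let $Q(\tau)=|\sum_{j=0}^{r-1}e^{\mathrm i\pi j\tau}|^4$. Give $\Theta-1$ the density proportional to $r^{-\tau}Q(\tau)$ on $[-1,\infty)$.

For $|\tau|\le1/r$ we have $Q\ge(2r/\pi)^4$. Hence $Z:=\int_{-1}^1r^{-\tau}Q\,d\tau\ge(2/\pi)^4r^3$. For $|\tau|\le1$ we have $Q\le\min\{r^4,\tau^{-4}\}$ and $r^{-\tau}\le1+r|\tau|$. Hence $\int_{-1}^1|\tau|r^{-\tau}Q\,d\tau\le5r^2$.

By periodicity, the interval $[2i-1,2i+1]$ has unnormalized mass $r^{-2i}Z$. Therefore

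$$
\mathbb E|\Theta-1|\le5r^2/Z+\sum_{i\ge1}(2i+1)r^{-2i}\le32/r.\qquad∎
$$

The second lemma shows that one static nonlinearity can generate every sequence over a finite alphabet. Its proof uses the contraction argument of [13]. Fix a smooth $1$-periodic function $\beta:\mathbb R\to[0,1]$ with mean $1/2$, supported in $(0,3/4)$ modulo $1$.

**Lemma 4.2 (Autonomous signal generator).** *Let $\gamma,h>0$, and let $\mathcal B$ be a finite subset of a closed Euclidean unit ball. There are smooth compactly supported maps $f$ and $D$ on $\mathbb R^4$, vanishing at $0$ and of norm at most $1$, with the following property. For every sequence $(b_i)_{i\ge0}$ in $\mathcal B$, some solution of $\dot\chi=-\chi/\gamma+f(\chi)$ satisfies*

$$
D(\chi(t))=\beta(t/h)\,b_i\qquad\text{for } t\in[ih,(i+1)h),\ i\ge0. \tag{15}
$$

*Proof.* Label the elements of $\mathcal B$ by $1,\dots,k$ and put $\Lambda=8(k+1)$. Choose a smooth real function $\psi$ and a smooth map $b$ into the unit ball such that, for each label $s$ and $|q-s|\le1/4$, we have $\psi(q)=\Lambda(q-s)$ and $b(q)$ is the element labelled $s$.

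Let $s_i$ be the label of $b_i$, extended arbitrarily to $i<0$. The map

$$
(q_i)\mapsto\big(s_i+(q_{i-1}+q_{i+1})/\Lambda\big)
$$

is a contraction of the set $\{\sup_i|q_i-s_i|\le1/4\}$ into itself. Its fixed point satisfies $q_{i-1}+q_{i+1}=\psi(q_i)$.

Let two coordinates of $\chi$ rotate with period $h$, and denote their polar angle by $2\pi\phi$. Let the other two obey

$$
\dot p=2h^{-1}\beta(\phi)(\psi(q)-2q),\qquad \dot q=h^{-1}\tilde\beta(\phi)\,p,
$$

where $\tilde\beta$ is smooth, $1$-periodic, of mean $1$, and supported in $(3/4,1)$ modulo $1$. Start on the unit circle at $\phi=0$, with $(q,p)=(q_0,q_0-q_{-1})$. During the first three quarters of period $i$, we have $q=q_i$, and $p$ moves to $q_{i+1}-q_i$. During the last quarter, $q$ moves to $q_{i+1}$. Thus $D_0=\beta(\phi)b(q)$ satisfies (15).

Write this vector field as $-\chi/\gamma+f_0(\chi)$. All the orbits above lie in one compact set on which the rotating pair is nonzero. Multiply $f_0$ and $D_0$ by a smooth cutoff with values in $[0,1]$ that equals $1$ on this set and has compact support where the pair is nonzero. Finally, take $f(\chi)=\delta f_0(\chi/\delta)$ and $D(\chi)=D_0(\chi/\delta)$ with $\delta>0$ small. ∎

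### 4.2. Optimality of the regulation error

**Theorem 4.3 (Lower bound for all admissible controllers).** *There are absolute constants $c,n_0,\kappa_0>0$ such that, for every integer $n\ge n_0$, every $\kappa\ge\kappa_0$ and every $k_b>0$, some plant (3) has the following properties.*

(i) *It has $n_x=n-1$, $n_u=n_y=1$, $\|C\|=1$, $A_b=0$, $B_b=0$ and $y^{\rm d}=0$. The map $k^\star$ is smooth and globally Lipschitz, vanishes at $0$, and satisfies Assumption 2.1(ii).*

(ii) *Program (6) has a global maximizer with $\alpha>0$ and $\operatorname{cond}P\le\kappa$.*

(iii) *With $\gamma=\sqrt{\zeta/\alpha}$ for this maximizer, every admissible causal controller has an initial plant state for which*

$$
\limsup_{t\to\infty}|y(t)|\ge c\,k_b\,\gamma\,\Psi(n,\kappa).
$$

By (2) and (14), the controller in (ii) achieves the error $\sqrt2\,k_b\gamma\Psi(n,\kappa)$. Thus $\Psi$ is the order sought in Problem 2.2(i).

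*Proof.* The plant will have $N$ time scales with $m$ oscillators each. We show that each scale forces an additional error of order $\sqrt m$. Rescaling the state and input, we may take $k_b=4$. Fix integers $m\ge30$ and $N\ge1$, and put

$$
r=10^7m,\qquad \sigma_l=2^l,\qquad c_l=m\sigma_l,
$$

$$
\mathcal Z=\{\sigma_l(\ln r+\mathrm i\pi j):\ 1\le l\le N,\ |j|\le2r-2\}.
$$

**Step 1: the linear part.** We first construct a system

$$
\dot x=Ax+Bu+d,\qquad y=Cx. \tag{16}
$$

Further states $\chi$ are appended in Step 2. Throughout this proof, $x$ denotes only the state of (16).

Let $\Pi(s)=\prod_{z\in\mathcal Z}(z-s)/(\bar z+2+s)$. The function $\Pi(s-1)$ is real, stable and all-pass. By the lossless bounded real lemma [17], it has a realization of order $|\mathcal Z|$ whose state $x_a$, input $u$ and output $v_0$ satisfy $\frac d{dt}\|x_a\|^2=u^2-v_0^2$. Subtract $I$ from its state matrix and add a disturbance $d_a$ to its state equation. The transfer function from $u$ to $v_0$ is then $\Pi$, and

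$$
\tfrac d{dt}\|x_a\|^2\le u^2-v_0^2-\|x_a\|^2+\|d_a\|^2 .
$$

The remaining states are $x_{lj}\in\mathbb C\cong\mathbb R^2$ and $\xi_l,y\in\mathbb R$, for $1\le l\le N$ and $m<j\le2m$. With $\lambda_{lj}=\sigma_l(-1+\mathrm ij)$, they obey

$$
\begin{aligned}
\dot x_{lj}&=\lambda_{lj}x_{lj}+d_{lj},& o_l&=\sigma_l\operatorname{Re}\textstyle\sum_jx_{lj},\\
\dot\xi_l&=-(1+c_l)\xi_l+\sqrt{c_l}\,(v_{l-1}-o_l)+d'_l,\qquad& v_l&=o_l+\sqrt{c_l}\,\xi_l,\\
\dot y&=c_{N+1}(v_N-y)+d_y.
\end{aligned}
$$

Write $x_l=(x_{lj})_j$ and $d_l=(d_{lj})_j$, and set

$$
U(x_l)=\|x_l\|^2+\int_0^\infty e^{-2t}\Big|\sum_jx_{lj}e^{\mathrm ijt}\Big|^2dt.
$$

Parseval's identity on intervals of length $2\pi$ gives $\|x_l\|^2\le U(x_l)\le8\|x_l\|^2$. Differentiating and using Young's inequality, we obtain

$$
\begin{aligned}
\tfrac d{dt}\sigma_lU(x_l)&\le-o_l^2-2\sigma_l^2\|x_l\|^2+16\sigma_l\|x_l\|\|d_l\|\le-o_l^2-\|x_l\|^2+64\|d_l\|^2,\\
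\tfrac d{dt}\xi_l^2&\le o_l^2+v_{l-1}^2-v_l^2-\xi_l^2+(d'_l)^2,\\
\tfrac d{dt}\,\frac{y^2}{2c_{N+1}}&\le v_N^2-\tfrac12y^2+d_y^2 .
\end{aligned}
$$

Let $V_0$ be the sum of all these storage functions, including $\|x_a\|^2$. The internal signals cancel, so

$$
\dot V_0\le-\tfrac12\|x\|^2+u^2+64\|d\|^2,\qquad \frac{\|x\|^2}{2c_{N+1}}\le V_0\le8\sigma_N\|x\|^2. \tag{17}
$$

In particular, $A$ is Hurwitz. The transfer function from $u$ to $y$ is

$$
G(s)=\Pi(s)\,\frac{c_{N+1}}{s+c_{N+1}}\prod_{l=1}^N\frac{c_l}{s+1+c_l},
$$

which vanishes on $\mathcal Z$. For $z\in\mathcal Z$ we have $\ln(|z+2|/|z|)\le4\operatorname{Re}z/|z|^2$. Comparison with an integral gives

$$
\sum_{z\in\mathcal Z}\frac{\operatorname{Re}z}{|z|^2}\le\sum_l\frac{1+1/\ln r}{\sigma_l}\le2.
$$

Since also $\sum_l1/c_l\le1$, we obtain $e^{-9}\le G(0)\le1$.

**Step 2: an optimal certificate.** Put $L=-CA^{-1}$. Evaluating (17) at the equilibrium for $u=0$ and constant $d$ gives $\|L\|^2\le128$.

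Use the controller $\dot w=y$, $u=-\delta w$ with $\delta=e^{-11}$, and let $\hat w=w+Lx$. Then $\dot{\hat w}=G(0)u+Ld$ and $u=-\delta(\hat w-Lx)$. Hence

$$
u^2\le2\delta^2\hat w^2+256\delta^2\|x\|^2,\qquad 
\tfrac d{dt}\hat w^2\le-\delta G(0)\hat w^2+256\delta\|x\|^2+\frac{256}{\delta G(0)}\|d\|^2 .
$$

With $\alpha=e^{-22}$ and $\zeta=64+256e^{20}$, it follows that

$$
\tfrac d{dt}(V_0+\hat w^2)\le-\tfrac14\|x\|^2-e^{-21}\hat w^2+\zeta\|d\|^2\le-\alpha\|(x,w)\|^2+\zeta\|d\|^2 .
$$

Put $\gamma=\sqrt{\zeta/\alpha}$, an absolute constant. Append at least four plant states obeying $\dot\chi=-\chi/\gamma+d_\chi$. They satisfy

$$
\tfrac d{dt}\sqrt{\alpha\zeta}\,\|\chi\|^2\le-\alpha\|\chi\|^2+\zeta\|d_\chi\|^2.
$$

Let $P$ be the matrix of the quadratic form $V_0+\hat w^2+\sqrt{\alpha\zeta}\|\chi\|^2$ in the variables $(x,\chi,w)$. Adding the last two inequalities and maximizing over $(d,d_\chi)$ gives the constraint in (6).

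This feasible point is a global maximizer. Indeed, for any controller (5), $d=0$ and constant $d_\chi\ne0$, the point $(x,\chi,w)=(0,\gamma d_\chi,0)$ is an equilibrium. The dissipation inequality of any feasible pair $(\alpha',\zeta')$ then gives $\alpha'\gamma^2\le\zeta'$.

By (17) and a count of the states, there is an absolute constant $C_1$ such that

$$
\operatorname{cond}P\le C_1m4^N,\qquad \dim x+5\le C_1mN. \tag{18}
$$

**Step 3: a waveform for each scale.** Let $\Theta_1,\dots,\Theta_N$ be independent copies of the variable in Lemma 4.1. Put $\theta_l=\Theta_l/\sigma_l$, $S_l=\theta_l+\dots+\theta_N$ and $S_{N+1}=0$. Define

$$
I_l(d)=\mathbb E\int_0^{\theta_l}Ce^{A(S_l-\tau)}d(\tau)\,d\tau .
$$

We claim that some piecewise continuous, compactly supported signal $d^{(l)}$ satisfies

$$
\sup_\tau\|d^{(l)}(\tau)\|\le1,\qquad I_l(d^{(l)})\ge\sqrt m/2000. \tag{19}
$$

The transfer function from $o_l$ to $y$ is

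$$
F_l(s)=\frac{s+1}{s+1+c_l}\cdot\frac{c_{N+1}}{s+c_{N+1}}\prod_{i=l+1}^N\frac{c_i}{s+1+c_i}.
$$

Let $\varphi_l$ be its impulse response. Multiplying the weighted masses of the factors gives

$$
\int_0^\infty e^{c_lt/2}|\varphi_l(t)|\,dt\le3\prod_{i\ge1}(1-2^{-i-1})^{-1}\le6.
$$

Since $c_l\le|\lambda_{lj}+1|\le|\lambda_{lj}|\le3c_l$, we also have

$$
|F_l(\lambda_{lj})|\ge\tfrac12\prod_{i\ge1}(1+3\cdot2^{-i})^{-1}\ge e^{-3}/2.
$$

The contribution of $d_l$ to $y$ is $\operatorname{Re}\sum_jg_{lj}*d_{lj}$, where

$$
g_{lj}(\tau)=\sigma_le^{\lambda_{lj}\tau}\int_0^\tau e^{-\lambda_{lj}t}\varphi_l(t)\,dt .
$$

The integral has modulus at most $6$. For $\tau\ge1/(2\sigma_l)$, it differs from $F_l(\lambda_{lj})$ by at most $6e^{-(m/2-1)/2}\le6e^{-7}$. Thus the vector $g_l=(g_{lj})_j$ satisfies

$$
\|g_l(\tau)\|\le6\sqrt m\,\sigma_le^{-\sigma_l\tau}\quad(\tau\ge0),\qquad 
\|g_l(\tau)\|\ge\frac{\sqrt m}{100}\,\sigma_le^{-\sigma_l\tau}\quad\Big(\tau\ge\frac1{2\sigma_l}\Big).
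$$

Moreover, $g_l(0)=0$ and $\dot g_{lj}=\lambda_{lj}g_{lj}+\sigma_l\varphi_l$, so $\int_0^\infty\|\dot g_l\|\le19c_l\sqrt m$.

Let $T_l=\sum_{i=l}^N1/\sigma_i\in[1/\sigma_l,2/\sigma_l)$. On $[0,1/(2\sigma_l)]$, give $d^{(l)}$ the components

$$
d_{lj}(\tau)=\overline{g_{lj}(T_l-\tau)}\,/\,\|g_l(T_l-\tau)\|.
$$

Set all other components, and all later values, to zero. Let $Y$ be the output of (16) for this disturbance, with $u=0$ and $x(0)=0$. The preceding estimates give

$$
Y(T_l)\ge\frac{e^{-2}\sqrt m}{200}\ge\frac{\sqrt m}{1500},\qquad |Y|\le6\sqrt m,\qquad |\dot Y|\le19c_l\sqrt m .
$$

The integral inside $I_l(d^{(l)})$ always has modulus at most $6\sqrt m$, and it equals $Y(S_l)$ when $\Theta_l\ge1/2$. Lemma 4.1 gives $\mathbb P(\Theta_l<1/2)\le64/r$ and $\mathbb E|S_l-T_l|\le64/(r\sigma_l)$. Therefore

$$
I_l(d^{(l)})\ge\sqrt m\Big(\frac1{1500}-\frac{64(19m+12)}r\Big)\ge\frac{\sqrt m}{2000},
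$$

which proves (19).

**Step 4: averages that the control cannot change.** Define the row vectors $\ell_l=C\,\mathbb E\,e^{AS_l}$, so that $\ell_{N+1}=C$. Consider any solution of (16) with $x$ and $d$ bounded. For $z\in\mathcal Z$, put $\eta_z=C(zI-A)^{-1}x$. Since $G(z)=0$ and $\operatorname{Re}z>0$,

$$
\dot\eta_z=z\eta_z-y+C(zI-A)^{-1}d,\qquad 
\eta_z(t)=\int_0^\infty e^{-z\tau}\big[y-C(zI-A)^{-1}d\big](t+\tau)\,d\tau. \tag{20}
$$

Exponents belonging to different scales are distinct. Hence, for $l\le N$, the density of $S_l$ is a linear combination of the functions $e^{-z\tau}$, $z\in\mathcal Z$, and $\ell_lx$ is the same combination of the $\eta_z$. Applying the convolution theorem to (20), we obtain

$$
\ell_lx(t)=\mathbb E\Big[y(t+S_l)-\int_0^{S_l}Ce^{A(S_l-\tau)}d(t+\tau)\,d\tau\Big]. \tag{21}
$$

This also holds trivially for $l=N+1$. Apply (21) with index $l+1$ at time $t+\theta_l$, average over $\theta_l$, and subtract (21) with index $l$. The result is

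$$
\mathbb E\,\ell_{l+1}x(t+\theta_l)=\ell_lx(t)+I_l\big(d(t+\cdot)\big), \tag{22}
$$

whatever the control input.

Set $\varepsilon=N\sqrt m/30000$. Suppose that, in addition, $|y|\le\varepsilon$ and $\|d\|\le1$ on a half-line $[t',\infty)$. Then (20) bounds $\eta_z$ and $\dot\eta_z$ there. Hence $\ell_1x,\dots,\ell_Nx$ have a Lipschitz constant $L_0$ on that half-line which depends only on $m$ and $N$.

**Step 5: the nonlinearity and the initial state.** For $h>0$, put $d^{(l,h)}(t)=\beta(t/h)\,d^{(l)}(h\lfloor t/h\rfloor)$. As $h\to0$, these signals converge weakly-$*$ in $L^\infty$ to $d^{(l)}/2$, and their supports stay in a fixed interval. The functional $I_l$ is integration against a bounded kernel. By (19), we may therefore fix $h$ so that

$$
I_l(d^{(l,h)})\ge\sqrt m/5000\quad(1\le l\le N),\qquad L_0h\le\sqrt m/10^4. \tag{23}
$$

Apply Lemma 4.2 to the finite alphabet $\mathcal B=\{d^{(l)}(ih):1\le l\le N,\ i\ge0\}$, which contains $0$. Define $k^\star$ by $d=D(\chi)$ and $d_\chi=f(\chi)$, using the first four coordinates of $\chi$ and setting any further components of $d_\chi$ to zero. Then $\|k^\star\|\le2$, and $k^\star$ has the properties in (i).

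Fix an admissible controller and take $x(0)=0$. Every sequence in $\mathcal B$ is generated, in the sense of (15), by some $\chi(0)$. The $\chi$-dynamics are autonomous and affect $x$ only through $d$. By causality and uniqueness, $x$ on $[0,ih]$ therefore depends only on the first $i$ letters of the sequence.

We claim that every finite word, ending at a time $\tau_1\in h\mathbb Z$, has a continuation with $|y(t)|>\varepsilon$ for some $t\ge\tau_1$. Suppose instead that every continuation has $|y|\le\varepsilon$ on $[\tau_1,\infty)$. Continuing by zeros and using (21) gives $\ell_1x(\tau_1)\ge-\varepsilon$.

Assume the word has been extended up to a time $\tau_l\in h\mathbb Z$. Continue it so that $d(\tau_l+\cdot)=d^{(l,h)}$. By (22) and (23), some $t\ge\tau_l$ satisfies

$$
\ell_{l+1}x(t)\ge\ell_lx(\tau_l)+\sqrt m/5000 .
$$

If $l<N$, cut this continuation at the first multiple $\tau_{l+1}$ of $h$ with $\tau_{l+1}\ge t$. The Lipschitz bound and (23) give

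$$
\ell_{l+1}x(\tau_{l+1})\ge\ell_lx(\tau_l)+\sqrt m/10^4.
$$

This value is unaffected by the letters chosen afterwards, so the induction can proceed. At $l=N$ we obtain $y(t)\ge-\varepsilon+N\sqrt m/10^4=2\varepsilon$, a contradiction. The claim follows.

Apply the claim repeatedly, each time cutting the word after the instant at which $|y|>\varepsilon$. This produces one infinite sequence, and hence one initial state, for which $\limsup|y|\ge N\sqrt m/30000$.

**Step 6: choice of $m$ and $N$.** Take $n_0=30C_1$ and $\kappa_0=120C_1$, and write $n'=n/C_1$ and $\kappa'=\kappa/C_1$.

If $\kappa\le4n$, choose $N=1$ and $m=\lfloor\kappa'/4\rfloor$. Then $N\sqrt m\ge\sqrt{\kappa'/8}$, while $\Psi\le\sqrt\kappa$. If $\kappa>4n$, choose

$$
N=\min\{\lfloor\log_4(\kappa/n)\rfloor,\lfloor n'/30\rfloor\},\qquad m=\lfloor n'/N\rfloor,
$$

so that $N\sqrt m\ge\sqrt{n'N/2}$.

In both cases $m\ge30$, $mN\le n'$ and $m4^N\le\kappa'$, and $N\sqrt m$ is at least an absolute multiple of $\Psi(n,\kappa)$. By (18), $\operatorname{cond}P\le\kappa$, and we can choose $\dim\chi\ge4$ so that the closed-loop order is exactly $n$. Since $\gamma$ is an absolute constant and $k_b=4$, assertion (iii) follows. ∎

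**Remark 4.4 (Scope of the lower bound).** The constants in this proof are very conservative. Theorem 4.3 determines the worst-case order of growth, and individual plants may have much smaller errors. The zero radii in (i) are inessential: choosing first the multipliers and then the radii small keeps (6) feasible with $\alpha/2$, and the constructed plant remains in the box.

## 5. Aperiodic Event-Triggered Robust Control

We now turn to Problem 2.2(ii), using the emulation scheme of [1, Section 4]. The output is sampled at times $0=t_0<t_1<\cdots$, with $t_s\to\infty$ and $t_{s+1}-t_s\le\bar h$. On $[t_s,t_{s+1})$,

$$
\dot w=B_c(y(t_s)-y^{\rm d}),\qquad u=C_cw(t_j)+D_c(y(t_j)-y^{\rm d}), \tag{24}
$$

where $t_j\le t_s$ is the latest update time. Write $v=(y,w)$ and fix $q_0,q_1\ge0$. An update takes place at $t_0$ and at every $t_s$ for which

$$
\|v(t_s)-v(t_j)\|^2\ge q_0+q_1\|v(t_s)\|^2. \tag{25}
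$$

Additional updates at sampling times are allowed.

Fix a feasible point of (6) with $\alpha>0$, and abbreviate $\Phi=\Phi(n,\operatorname{cond}P)$. Put

$$
E_1=J^\top B^\star[D_c\ \ C_c],\qquad E_2=\begin{bmatrix}B^\star K\\ B_cCJ\end{bmatrix}.
$$

Let $\vartheta_1$, $\vartheta_2$, $L_1$ and $L_2$ be the maxima over the box of $\|PE_1\|$, $\|PE_2\|$, $\|E_1\|$ and $\|A^\star\|+\|E_2\|$, respectively. Upper bounds on these maxima may be used instead. Define

$$
g_h=\frac{2\vartheta_2\bar h}\alpha,\qquad g_e=\frac{2\vartheta_1}\alpha+g_hL_1,\qquad \Gamma=\Phi\,\big(g_hL_2+g_e\sqrt{q_1}\,\|\bar C\|\big).
$$

**Theorem 5.1 (Regulation under event-triggered control).** *Let Assumption 2.1 hold, and suppose that $\alpha>0$ and $\Gamma<1$. Put $\bar e=\sqrt{q_0}+\sqrt{q_1}\,\|(y^{\rm d},w^\circ)\|$, where $w^\circ$ is the plant-dependent vector of Lemma 3.1. Then the controller (24)–(25) achieves (4) with*

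$$
\varepsilon_{\rm d}=\|C\|\,\Phi\,\frac{(\gamma+g_h)\rho+g_e\bar e}{1-\Gamma}.
$$

*In particular, $\varepsilon_{\rm d}\to\varepsilon_\star$ as $(\bar h,q_0,q_1)\to0$.*

*Proof.* On $[t_s,t_{s+1})$, put $e=v(t_j)-v(t_s)$ and $\tilde z(t)=z(t_s)-z(t)$. Then

$$
\dot z=\mathcal A^\star z+J^\top d+E_1e+E_2\tilde z,\qquad \|d\|\le\rho,\qquad \|e\|\le\bar e+\sqrt{q_1}\,\|\bar C\|\,\|z(t_s)\| .
$$

By Lemma 3.2 with $H=I$, the peak gain from $d$ to $z$ is at most $\gamma\Phi$. For $i=1,2$ with $\vartheta_i>0$, the constraint in (6) implies

$$
[P\mathcal A^\star]^\dagger+\frac{\alpha}{2\vartheta_i^2}PE_iE_i^\top P+\frac\alpha2I\preceq0 .
$$

Apply Lemma 3.2 with $H=I$, $a=\alpha/2$, $\nu=a/\lambda_{\max}(P)$ and $p=\lambda_{\min}(P)$. The peak gain through $E_i$ is at most $2\vartheta_i\Phi/\alpha$. This is also true if $\vartheta_i=0$.

Let $Z$ and $\mathcal E$ be the suprema of $\|z\|$ and $\|e\|$ on $[0,T]$. Since $\mathcal A^\star-E_2=\operatorname{diag}(A^\star,0)$, integrating $\dot z$ from $t_s$ gives $\|\tilde z\|\le\bar h(L_2Z+L_1\mathcal E+\rho)$. By superposition,

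$$
Z\le\sup_{t\ge0}\|e^{\mathcal A^\star t}z(0)\|+\Gamma Z+\Phi\big((\gamma+g_h)\rho+g_e\bar e\big).
$$

As $\Gamma<1$, the state is bounded. Repeating the estimate with upper limits in place of suprema removes the first term and gives the result. ∎

**Remark 5.2 (Admissible relative thresholds).** The sampling bound in [1, Theorem 4.2] is positive only if $q_1>0$ and $\sqrt{q_1}(1+2\sqrt{q_1})^2<\alpha^2/(2\kappa\vartheta_1^2\|\bar C\|^2)$. Since $(1+2x)^2\ge8x$, this forces

$$
\sqrt{q_1}<\frac{\alpha}{4\sqrt\kappa\,\vartheta_1\|\bar C\|}.
$$

For small $\bar h$, Theorem 5.1 admits every $0\le\sqrt{q_1}<\alpha/(2\Phi\vartheta_1\|\bar C\|)$. This range is larger by a factor of at least $2\sqrt\kappa/\Phi$.

The term $\sqrt{q_1}\|(y^{\rm d},w^\circ)\|$ has no counterpart in the bound of [1]. It arises because (25) measures $v$ from the origin rather than from the reference point. If $\|v(t_s)\|$ on the right of (25) is replaced by $\|y(t_s)-y^{\rm d}\|$, the same proof works with $\bar e=\sqrt{q_0}$.

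## 6. Numerical Method and Examples

### 6.1. Numerical method

Once (6) has been solved, evaluating (14) requires only a scalar minimization. The bound can also be optimized directly. Fix the controller and the scalars $\nu,s$, and normalize $\zeta=1$ by homogeneity. A Schur complement turns (13) into a linear matrix inequality, so

$$
\min\ \Big(\frac na+\frac s{\nu p}\Big)\ln\Big(1+\frac1s\Big)\quad\text{s.t. (9) and (13)}
$$

is a convex program. By (12), a feasible point with objective value $J_0$ certifies the error $\rho\sqrt{J_0}$.

The certified controllers and boxes are the same as in (6). Joint optimization over the controller remains nonconvex.

### 6.2. Examples

**Example 1 (Size of the improvement).** The last column is obtained by substituting the listed value of $s$ in (1).

| $n$ | $\kappa$ | $\sqrt\kappa$, from [1] | $2n$, from [5, 6] | $s$ | Bound on $\Phi$ |
|---|---|---|---|---|---|
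| $100$ | $10^4$ | $100$ | $200$ | $2\cdot10^{-3}$ | $28$ |
| $100$ | $10^8$ | $10^4$ | $200$ | $10^{-7}$ | $43$ |
| $1000$ | $10^8$ | $10^4$ | $2000$ | $10^{-6}$ | $124$ |

**Example 2 (Slow integral action).** A better choice of $P$ does not always repair (7). Consider $\dot x=-(1+\theta)x+u+k^\star(x)$ and $y=x$, with $0<\theta<1$, zero radii, $D_c=0$ and $B_cC_c=-\theta$. The transfer function from $d$ to $y$ is $s/((s+1)(s+\theta))$, whose squared $H_2$ norm is $1/(2+2\theta)$.

By (10), every certificate for this controller has $\zeta/p\ge1/4$. The pole $-\theta$ forces $\nu\le2\theta$. Thus $\varepsilon_{\rm c}\ge k_b/\sqrt{8\theta}$ for every choice of $P$.

On the other hand, the $H_\infty$ norm is $1/(1+\theta)<1$. The strict bounded real lemma makes (9) and (13) feasible with $\zeta=a=1$ and small $\nu,p$. The branch $2n$ of Theorem 3.3 then gives $\varepsilon\le4\rho$, uniformly in $\theta$.

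## 7. Conclusion

For constant box uncertainty, the certificate of [1] guarantees a regulation error of order at most $k_b\|C\|\gamma\min\{n,\sqrt{n\ln(1+\kappa/n)}\}$. For large $n$ and $\kappa$, no admissible causal controller can guarantee a smaller order on all certified plants. The upper bound persists under event-triggered implementation when $\Gamma<1$. We have not determined the best absolute constant, or whether the sampling condition is optimal.
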